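# Recommending with Conditional Preference Networks: the Price of Acyclicity Is Logarithmic

Claude

*Autonomous unpublished manuscript*

## Abstract

In interactive configuration, acyclic CP-nets have been observed to recommend faster than Bayesian networks, but less accurately. Gimenez and Mengin [2024] conjectured that acyclicity causes this gap, and asked for a theory of the conversion of Bayesian networks into CP-nets. In this article, we determine the worst-case gap up to constant factors. Let $\beta$ be the error rate of the best possible recommender. For every distribution of sales, some acyclic CP-net has error $O(\beta\ln(e/\beta))$, whatever the number of attributes and the sizes of their domains. Such a CP-net can be derived from any Bayesian network that fits the distribution well. The bound is tight, even for cyclic CP-nets that can be optimized by local improvements. Unrestricted cyclic CP-nets reach $2\beta+o(1)$, but cannot always reach $\beta+o(1)$. We also show that the usual conversion and exact code length minimization can both have constant error while $\beta$ tends to zero. Finally, we give a polynomial-time algorithm that learns a CP-net with at most one parent per node. Its error is $O(\beta\ln^2(e/\beta))$, plus a sampling term, when the sales come from an unknown network of bounded treewidth.

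## 1 Introduction

A customer who configures a car chooses its options one after the other, in an order that the seller does not control. At each step, the configurator suggests a value for the next option. One way to do so is to learn a Bayesian network from past sales and to suggest the most probable value. This is optimal if the network is correct, but inference is expensive. Another way is to learn a preference relation and to read the suggestion from the best product that is still available.

Acyclic CP-nets [Boutilier et al., 2004] make the second approach fast, since one pass over the attributes finds that product. Gimenez and Mengin [2024] learn them by minimizing a description length. In their experiments, CP-nets are up to two orders of magnitude faster than Bayesian networks, but they make more mistakes.

That work ends with two open problems. The first is to justify the conversion of Bayesian networks into CP-nets. The second is the conjecture that the loss of accuracy comes from acyclicity. We study both over arbitrary distributions, in the recommendation protocol of their experiments. With $\beta$ denoting the optimal error rate, we prove:

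- a conversion into acyclic CP-nets with error $O(\beta\ln(e/\beta))$, which is our main result (Proposition 1);
- a matching lower bound, which extends to all locally optimizable cyclic CP-nets (Proposition 2);
- that unrestricted cycles remove the logarithm, but not the whole gap (Propositions 3 and 4);
- that the usual conversion and code length minimization have no such guarantee (Proposition 5);
- a guarantee for a polynomial-time learning algorithm under bounded treewidth (Proposition 6).

## 2 Related work

Fargier et al. [2018, 2020] and Gimenez and Mengin [2024] compare ordinal and probabilistic recommenders experimentally. The last paper also proves sample complexity and NP-completeness results, which concern code length and not recommendation error. Bigot et al. [2014] and Khoshkangini et al. [2018] obtain CP-nets from Bayesian networks by ranking the values in each table by probability. We know of no earlier bound on the recommendation error of CP-nets in terms of the optimal error.

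Minimizing code length over acyclic CP-nets amounts to choosing a fixed order in which to scan and predict the attributes, a problem studied by Cohen et al. [2007]. Recommendation adds a difficulty: a CP-net cannot distinguish a value that the user confirmed from a value that it filled in itself. It only notices its mistakes.

This feedback is close to learning from random counterexamples [Angluin and Dohrn, 2017, Głuch and Urbanke, 2021, Braverman et al., 2026]. Bounds in that setting depend on the size or on a dimension of a concept class. We need a constant-factor comparison with the fully informed Bayes predictor, for each distribution. Lemma 1 is the key to this comparison, and we combine it with the weighted majority algorithm of Littlestone and Warmuth [1994].

Several other ideas are borrowed. On Boolean domains, the CP-nets that we call local are acyclic unique sink orientations [Szabó and Welzl, 2001], and Eq. (1) is a form of the sampling lemma of Gärtner and Welzl [2001]. The factor 2 lost by posterior sampling is classical [Cover and Hart, 1967, Haussler et al., 1994]; our task is to realize it with a CP-net. Spanning trees have long been used to learn distributions [Chow and Liu, 1968], including for prediction [Bresler and Karzand, 2020]. Herbster et al. [2008] and Cesa-Bianchi et al. [2013] turn a spanning tree into a path to predict the labels of a graph, as Section 6 does.

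## 3 Background

**Combinatorial domain.** Let $\mathcal X$ be a set of $n\ge2$ attributes. Attribute $X$ has domain $\underline X=\{0,\dots,|\underline X|-1\}$, with $2\le|\underline X|\le d$. An *alternative* $o$ gives a value to every attribute, and $o[U]$ is its restriction to $U\subseteq\mathcal X$. Two instantiations of $U$ form a *swap* if they differ on exactly one attribute. Swaps are the edges of the *swap graph* of $U$.

**CP-nets.** A CP-net $\varphi$ gives each attribute a set of parents and, for each instantiation of these parents, a linear order on its values. The top value is said to be *preferred*. When we specify only that value, the rest of the order is arbitrary. These rules orient every swap, and $\succ_\varphi$ is the transitive closure of this orientation.

For a partial instantiation $u$, $\mathrm{opt}(u)$ is the extension of $u$ that is above all its other extensions. We only consider CP-nets for which $\succ_\varphi$ is irreflexive and $\mathrm{opt}(u)$ exists for every $u$.

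Such a CP-net is *local* if every $u$ has exactly one extension in which all the attributes left free by $u$ take their preferred values. This extension is then $\mathrm{opt}(u)$. Acyclic CP-nets are local: the *Forward Sweep* procedure finds the extension by filling in the free attributes in topological order [Boutilier et al., 2004]. The same holds if the order of the sweep depends on the values already chosen, which is the idea behind conditional acyclicity [Gimenez and Mengin, 2023].

**Code length.** Sales follow a distribution $p$, and $O$ is an alternative drawn from $p$. The *code length* of an alternative is the number of attributes that do not take their preferred value in it. The normalized mean code length $NMCL(\varphi)$ is the expected code length of $O$ divided by $n$ [Gimenez and Mengin, 2024]. We write $\nu$ for its minimum over all acyclic CP-nets.

**Relative entropy.** The Kullback–Leibler divergence $KL$ is taken with natural logarithms. We use its chain rule, the fact that marginalizing does not increase it, and two standard inequalities [Polyanskiy and Wu, 2025]:
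$$KL(P\|Q)\ge E_P[f]-\ln E_Q[e^f]\quad\text{for every } f,\qquad KL(P\|Q)\ge\sum_x\big(\sqrt{P(x)}-\sqrt{Q(x)}\big)^2 .$$
The second one implies $Q(A)\le 2P(A)+2KL(P\|Q)$ for every event $A$.

## 4 Measuring the recommendation error of CP-nets

We use the protocol of Gimenez and Mengin [2024, Algorithm 2]. The attributes of $O$ are revealed in uniformly random order. Just before $X$ is revealed, a recommender $R$ proposes a value $R(X\mid u)$, where $u$ is the part of $O$ revealed so far. The error $\mathrm{err}(R)$ is the expected fraction of wrong proposals.

A CP-net, or a linear order on the alternatives, proposes $\mathrm{opt}(u)[X]$. The *Bayes recommender* proposes a most probable value given $u$, with fixed tie-breaking. Its error $\beta$ is the smallest possible. It is the error of an exact Bayesian network with exact inference. For any fixed order of the attributes, the Bayes proposals define an acyclic CP-net whose code length is the number of wrong proposals. Averaging over orders gives $\nu\le\beta$.

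We generate the random order by giving the attributes independent uniform arrival times in $[0,1]$. The set $S_t$ of attributes that arrive before time $t$ contains each attribute independently with probability $t$. Then $\mathrm{err}(R)=\int_0^1e_R(t)\,dt$, where
$$e_R(t)=\frac1n\sum_X Pr\big(R(X\mid O[S_t\setminus\{X\}])\ne O[X]\big).$$
The event in this sum is independent of whether $X\in S_t$. Hence
$$nt\,e_R(t)=E\,\big|\{X\in S_t:\ R(X\mid O[S_t\setminus\{X\}])\neq O[X]\}\big|.\tag{1}$$
We write $b(t)$ for $e_R(t)$ when $R$ is the Bayes recommender. Its expected number of mistakes before time $t$ is $B(t)=n\int_0^tb(s)\,ds\le n\beta$.

Let $\varphi$ be acyclic, with topological order $X_1,\dots,X_n$, and let $O_j=O[X_j]$. The *sweep at rate $t$* computes $Y=\mathrm{opt}(O[S_t])$. If $a_j$ is the preferred value of $X_j$ given $Y_1,\dots,Y_{j-1}$, then $Y_j=O_j$ when $X_j\in S_t$, and $Y_j=a_j$ otherwise. Step $j$ is a *violation* if $Y_j\ne a_j$. The proposal for $X_j$ in Eq. (1) is $a_j$, so
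$$nt\,e_\varphi(t)=t\sum_jPr(O_j\ne a_j)=E[\text{number of violations}].\tag{2}$$

Our bounds use the function
$$\Lambda(x)=\int_0^1\min(1,x/t)\,dt,$$
which equals $x\ln(e/x)$ on $(0,1]$ and $1$ beyond. It is nondecreasing and concave, with $\Lambda(0)=0$. So it is subadditive, and $\Lambda(Cx)\le C\Lambda(x)$ for $C\ge1$.

**Example 1.** A *chain net* is a disjoint union of directed paths, each made of attributes with the same domain. The first attribute of a path prefers a constant, and each other attribute prefers the value of its parent. Write this constant, followed by the values of $O$ along the path. The code length counts the changes of value in this sequence. The violations of a sweep are the changes in a subsequence, so there are no more of them. By Eq. (2), every chain net satisfies
$$\mathrm{err}(\varphi)\le\Lambda(NMCL(\varphi)).\tag{3}$$

## 5 Theoretical results

In this section, we bound the error of the best CP-net in each class, as summarized in Table 1. We then show that two existing methods can be far from these bounds.

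| Class | Achievable for every $p$ | Unavoidable for some $p$ |
|---|---|---|
| Acyclic CP-nets | $O(\beta\ln(e/\beta))$ | $\beta\ln(1/(2\beta))$ |
| Local CP-nets | $O(\beta\ln(e/\beta))$ | $\beta\ln(1/(2\beta))$ |
| All CP-nets | $2\beta+O(\sqrt{\ln n/n})$ | $1.1\,\beta$ |

Table 1: Error of the best CP-net in terms of the Bayes error $\beta$.

### 5.1 Converting a Bayesian network into an acyclic CP-net

Let $q$ be any distribution on the alternatives, for instance a Bayesian network learnt from the sales history. Let $\kappa=KL(p\|q)/n$ be its excess log-loss per attribute, which we assume to be finite.

**Proposition 1.** *From $q$ alone, Algorithm 1 draws an acyclic CP-net $\varphi$ such that, for every $p$ and every $t\in(0,1)$,*
$$E[e_\varphi(t)]\le\frac{900}{t}\Big(\int_0^tb(s)\,ds+\kappa\Big).$$
*Consequently $E[\mathrm{err}(\varphi)]\le\Lambda(900(\beta+\kappa))$. In particular, for every $p$, some acyclic CP-net has error at most $900\,\beta\ln(e/\beta)$.*

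A first idea is to prefer the most probable value given the violations seen so far. The halving argument bounds the number of violations by $\log_2(1/q(O))$. This is not enough, because the entropy per attribute can exceed $\beta$ by a factor of order $\ln(d/\beta)$.

We therefore also treat the absence of a violation as weak evidence. For $s\in(0,1)$ and a prefix $Y_1,\dots,Y_{j-1}$, let
$$\rho^s_j(x)\ \propto\sum_{o:\,o[X_j]=x}q(o)\prod_{i<j}\lambda_i(o[X_i]),\qquad
\lambda_i(z)=\begin{cases}s\,\mathbf 1[z=Y_i]&\text{if }Y_i\ne a_i,\\ 1-s\,\mathbf 1[z\ne a_i]&\text{if }Y_i=a_i.\end{cases}\tag{4}$$
This is the law of $O_j$ given the prefix, if $O$ follows $q$ and the sweep has rate $s$. *Expert $s$* proposes a mode $g^s_j$ of $\rho_j^s$, with fixed tie-breaking. It proposes $0$ if all the sums vanish.

A CP-net does not know the rate of the sweep. Algorithm 1 spends one violation to estimate it, then lets the experts vote.

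**Algorithm 1: Conversion of $q$ into an acyclic CP-net**

> Draw independently a uniform order $X_1,\dots,X_n$, an alternative $o^\circ$ from $q$, and a uniform alternative $o^\bullet$. Let $s_k=0.99^k$ for $1\le k\le\lceil100\ln n\rceil$. The parents of $X_j$ are $X_1,\dots,X_{j-1}$. Its preferred value $a_j$ is defined in three phases.
>
> 1. Up to and including the first violation, $a_j=o^\circ[X_j]$.
> 2. Then, up to and including the second violation, $a_j=o^\bullet[X_j]$. Let $\tau$ be the number of steps of this phase. Give expert $s_k$ the weight $w_k=\min(s_k\tau,\,1/(s_k\tau))$.
> 3. From then on, $a_j$ is the value proposed by the largest total weight of experts, with fixed tie-breaking. After each violation, halve the weight of every expert that did not propose $Y_j$.

The earlier preferred values, the phase and the weights can all be recomputed from $Y_1,\dots,Y_{j-1}$. So, once the initial draws are fixed, Algorithm 1 defines an ordinary deterministic CP-net.

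The next lemma is the core of the analysis. It says that the confirmations hidden from the CP-net carry little information compared with the number of violations.

**Lemma 1.** *Fix any acyclic CP-net with topological order $X_1,\dots,X_n$, and let $0<s\le t<1$ and $0<c<1$. In the sweep at rate $t$, let $M$ be the expected number of violations, and let $L$ be the number of steps with $Y_j\notin\{a_j,g_j^s\}$. Let $b_j(r)$ be the least probability of error in guessing $O_j$ from $O[S_r\cap\{X_1,\dots,X_{j-1}\}]$. Then*
$$E[L]\le4t\sum_jb_j(ct)+5.2\Big(n\kappa+\big(c+\ln\tfrac ts\big)M\Big).$$

*Proof.* We attach a mark $Z_j\in\{0,1\}$ to each step, and define two laws for $(O,Y,Z)$.

- Under $P$, $O$ follows $p$ and the sweep has rate $t$. Each attribute of $S_t$ is marked independently with probability $c$, and the others are not marked.
- Under $Q$, $O$ follows $q$ and the sweep has rate $s$. Given $(O,Y)$, steps are marked independently, with probability $c$ for a violation and $ct$ otherwise.

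Let $F_j=(Y_i,Z_i)_{i<j}$. We first bound $KL(P\|Q)$. Condition on $O$ and $F_j$. If $O_j=a_j$, then under both laws $Y_j=a_j$, and $Z_j=1$ with probability $ct$. If $O_j\ne a_j$, the two laws of $(Y_j,Z_j)$ are:

| | $(O_j,1)$ | $(O_j,0)$ | $(a_j,1)$ | $(a_j,0)$ |
|---|---|---|---|---|
| $P$ | $tc$ | $t(1-c)$ | $0$ | $1-t$ |
| $Q$ | $sc$ | $s(1-c)$ | $(1-s)ct$ | $(1-s)(1-ct)$ |

Their divergence is
$$t\ln\frac ts+(1-t)\ln\frac{1-t}{(1-s)(1-ct)}\le t\ln\frac ts+(1-t)\frac{ct}{1-ct}\le t\Big(c+\ln\frac ts\Big).$$
By the chain rule and Eq. (2), $KL(P\|Q)\le n\kappa+(c+\ln(t/s))M$.

Let $K_j$ be the divergence between the laws of $Y_j$ given $F_j$ under $P$ and under $Q$. Marginalize $O$ out, apply the chain rule to $Y_1,Z_1,Y_2,Z_2,\dots$, and drop the nonnegative terms of the $Z_j$. This gives
$$\sum_jE_P[K_j]\le n\kappa+\big(c+\ln\tfrac ts\big)M.\tag{5}$$

Now let $\pi_j$ be the law of $O_j$ given $F_j$ under $P$. Let $x_j$ be a mode of $\pi_j$, and let $\eta_j=1-\pi_j(x_j)$. Under $P$, the set of marked attributes is distributed as $S_{ct}$, independently of $O$. Moreover, $F_j$ reveals the true values of the marked attributes before $X_j$. Hence $E_P[\eta_j]\le b_j(ct)$.

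For $x\neq a_j$, we have
$$P(Y_j=x\mid F_j)=t\,\pi_j(x),\qquad Q(Y_j=x\mid F_j)=s\,\rho_j^s(x).$$
The second equality holds because, under $Q$, the earlier marks depend only on $Y_1,\dots,Y_{j-1}$ and on independent randomness. We claim that
$$P(Y_j\notin\{a_j,g_j^s\}\mid F_j)\le4t\eta_j+5.2K_j.\tag{6}$$

If $x_j\in\{a_j,g^s_j\}$, the left side is at most $t\eta_j$. Otherwise $\rho_j^s(x_j)\le1/2$, since $\rho_j^s$ has a mode different from $x_j$. The variational inequality of Section 3, with $f=\mathbf 1[Y_j=x_j]\ln2$, then gives
$$K_j\ge t(1-\eta_j)\ln2-\ln(1+t/2)\ge t(\ln2-\tfrac12)-t\eta_j\ln2 .$$
As $\ln2-\frac12>0.193$, we get $t\le4t\eta_j+5.2K_j$. The left side of Eq. (6) is at most $t$, which proves the claim. Summing Eq. (6) over $j$, taking expectations and using Eq. (5) proves the lemma. □

*Proof of Proposition 1.* Fix $t$. Let $\bar M$ be the expected number of violations, and $\alpha$ the probability that there is at least one, both averaged over the draws of Algorithm 1. By Eq. (2), we must show that $\bar M\le900(B(t)+n\kappa)$.

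*First phase.* Given the arrival times, there is exactly one instantiation $u^*$ of $S_t$ on which the Bayes recommender makes no mistake. Let $A=\{o:o[S_t]\ne u^*\}$. Then $E[p(A)]\le B(t)$. A violation can occur only if $O$ or $o^\circ$ belongs to $A$. Thus
$$\alpha\le E[p(A)+q(A)]\le3B(t)+2n\kappa.\tag{7}$$
After the first violation, at most $tn$ further attributes belong to $S_t$ in expectation. If $t\le1/n$, it follows that $\bar M\le2\alpha$, and we are done. Assume that $t>1/n$. Choose $k$ such that $s=s_k$ satisfies $s\le t\le s/0.99$.

*Second phase.* Since $o^\bullet$ is uniform, each step of this phase is a violation with conditional probability between $t/2$ and $t$. To define $\tau$ even if the attributes run out, append fictitious steps that are violations with probability $t$. Given that a first violation occurs, $E[\tau]\le2/t$ and $Pr(\tau\le x)\le tx$. We bound the positive and negative parts of $\ln(s\tau)$ separately, using $\ln y\le y/e$:
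$$E|\ln(s\tau)|\le\frac{E[s\tau]}e+\int_0^\infty Pr(s\tau\le e^{-x})\,dx\le\frac2e+\frac ts<2.$$
The initial total weight $W$ is bounded by two geometric series of ratio $0.99$, so $W\le200$. The conditional expectation of $\ln(W/w_k)$ is therefore at most $\ln200+2<8$.

*Third phase.* At a violation, the experts that proposed $Y_j$ hold at most half of the weight. So the total weight is multiplied by at most $3/4$. Expert $s$ is halved at most $L$ times, with $L$ as in Lemma 1. If this phase has $V$ violations, then $w_k2^{-L}\le W(3/4)^V$, and hence
$$V\le2.5L+3.5\ln(W/w_k).$$
Adding the three phases,
$$\bar M\le2\alpha+28\alpha+2.5\,E[L].\tag{8}$$

*Averaging over the order.* Generate the order of Algorithm 1 by independent uniform labels in $[0,1]$. Given that $X$ has label $v$, every other attribute precedes $X$ and belongs to $S_r$ independently with probability $rv$. Hence
$$E\sum_jb_j(r)=n\int_0^1b(rv)\,dv=B(r)/r.$$
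Apply Lemma 1 with $c=1/36$ to each outcome of the draws, and average. Since $B(ct)\le B(t)$ and $\ln(t/s)\le1/99$,
$$2.5\,E[L]\le360B(t)+13n\kappa+13\big(\tfrac1{36}+\tfrac1{99}\big)\bar M\le360B(t)+13n\kappa+\tfrac12\bar M.$$
With Eq. (7) and (8), this yields $\bar M\le900B(t)+146\,n\kappa$, as required.

It follows that $E[e_\varphi(t)]\le\min(1,900(\beta+\kappa)/t)$, and integrating gives the second statement. For the last one, take $q=p$ and an outcome of the draws that is no worse than the average. □

The tables of this CP-net are exponentially large if written in extension. However, Eq. (4) only multiplies $q$ by unary factors. If $q$ is a Bayesian network of bounded treewidth, every preferred value can be computed in polynomial time by variable elimination.

### 5.2 The logarithm is necessary for local CP-nets

Proposition 1 says that the error of an acyclic CP-net at time $t$ need not exceed, up to a constant, the *average* Bayes error before time $t$. This averaging cannot be avoided, even for a very simple Bayesian network.

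**Proposition 2.** *Let $n=m\ell$. Split $n$ Boolean attributes into $m$ blocks of size $\ell$. Let $p$ give all the attributes of a block the same uniform value, independently across blocks. Then $\beta=1/(2\ell)$, and every local CP-net $\varphi$, cyclic or not, satisfies*
$$e_\varphi(t)\ge\frac1t\int_0^tb(s)\,ds\qquad\text{and}\qquad \mathrm{err}(\varphi)\ge\beta\sum_{i=1}^{\ell}\frac1i\ge\beta\ln\frac1{2\beta}.$$

*Proof.* The Bayes recommender errs only on the first revealed attribute of each block, with probability $1/2$. So $B(t)=\frac m2(1-(1-t)^\ell)$, and $\beta=1/(2\ell)$.

Fix $S_t$, a block whose intersection $J$ with $S_t$ is nonempty, and $v=O[S_t\setminus J]$. For $x\in\{0,1\}$, let $u_x$ extend $v$ by giving value $x$ to all of $J$. Write $u_x-X$ for $u_x$ with $X$ removed. We claim that $\mathrm{opt}(u_x-X)[X]\ne x$ for some $x$ and some $X\in J$.

Suppose not. Then $\mathrm{opt}(u_x-X)$ extends $u_x$, so it equals $\mathrm{opt}(u_x)$. Hence $X$ takes its preferred value in $\mathrm{opt}(u_x)$, and this holds for every $X\in J$. So $\mathrm{opt}(u_0)$ and $\mathrm{opt}(u_1)$ are two distinct extensions of $v$ in which all the free attributes take their preferred values. This contradicts locality.

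The value of the block is uniform given $S_t$ and $v$. So each block that meets $S_t$ contributes at least $1/2$ to the right side of Eq. (1), and $nt\,e_\varphi(t)\ge B(t)$. It remains to integrate, using $\int_0^1\frac{1-(1-t)^\ell}{t}\,dt=\sum_{i=1}^\ell\frac1i$. □

### 5.3 Cyclic CP-nets remove the logarithm

In a CP-net that is not local, one extension of $u$ may dominate another only through swaps that modify $u$. This changes the achievable error.

**Proposition 3.** *For every $p$, there is a CP-net $\varphi$ such that $\succ_\varphi$ is a linear order and $\mathrm{err}(\varphi)\le2\beta+O(\sqrt{\ln n/n})$. The implied constant is absolute.*

We need two known facts about swap graphs.

(a) With at least two attributes, every edge lies on a Hamiltonian cycle. Indeed, a swap graph is a connected Cayley graph of an abelian group, so it is Hamiltonian [Witte and Gallian, 1984]. The cycle changes every attribute, and renaming values maps an edge to any other edge that changes the same attribute.

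(b) With $m$ attributes, every permutation of the vertices is a composition of at most $4m$ *exchanges*. An exchange is a permutation that interchanges the endpoints of some disjoint edges and fixes the other vertices. This follows from the bounds $rt(K_d)\le2$ and $rt(G\,\square\,G')\le2\,rt(G)+rt(G')$ on routing numbers [Alon et al., 1994].

**Lemma 2.** *Let $\gamma,\gamma'$ be adjacent in the swap graph $\Gamma$ of three attributes. The vertices of $K_2\,\square\,\Gamma$ can be partitioned into a path from $(0,\gamma)$ to $(1,\gamma')$ and a path from $(1,\gamma)$ to $(0,\gamma')$.*

*Proof.* Rename values so that $\gamma=000$ and $\gamma'=100$. For Boolean attributes, with the $K_2$ coordinate written first, take
$$0000,\ 0010,\ 1010,\ 1110,\ 1100$$
and
$$1000,\ 1001,\ 0001,\ 0101,\ 1101,\ 1111,\ 1011,\ 0011,\ 0111,\ 0110,\ 0100.$$
Add the other values one at a time. To add a value $x$ to attribute $X$, choose a step $v\to v'$ of the first path that changes the $K_2$ coordinate. By (a), the copies of $v$ and $v'$ with $X=x$ are joined by a path through all the vertices with $X=x$. Insert this path between $v$ and $v'$. □

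*Proof of Proposition 3.* Any Hamiltonian path of the swap graph defines a linear order $\succ$. Give each attribute all the others as parents, and let every rule agree with $\succ$. Consecutive alternatives form swaps, so this CP-net has ${\succ_\varphi}={\succ}$. It is thus enough to draw a Hamiltonian path with small expected error.

Let $h=\lceil\sqrt{n\ln n}\,\rceil$. We may assume that $n$ is large, so that $h+3<n$ and $2^h>4n$. Choose $h+3$ attributes uniformly at random. Let $\Gamma$ be the swap graph of three of them with the largest domains. Call the other $h$ *control* attributes, and the remaining $n-h-3$ *main* attributes. We prepare three sequences.

1. Draw instantiations of the main attributes independently from their marginal distribution. List them in order of first appearance, followed by those of probability zero. This gives $y_1,\dots,y_N$.
2. Take a Hamiltonian cycle of the swap graph of the control attributes, and rename the values of each attribute by an independent uniform permutation. This gives a cycle $z_1,\dots,z_r$, with $r>4n$, in which each $z_j$ is uniform.
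3. Take a closed walk $\gamma_0,\gamma_1,\dots,\gamma_r=\gamma_0$ in $\Gamma$. If $r$ is even, one edge suffices. If $r$ is odd, all control domains have size at least 3, so $\Gamma$ contains a triangle, and again the walk exists.

*The path.* By (b), the cyclic shift $y_i\mapsto y_{i+1}$ can be written $\mu_r\circ\dots\circ\mu_1$, where the $\mu_j$ are exchanges and $\mu_j$ is the identity for $j\le r-4n$. Call *layer $j$* the set of alternatives with control part $z_j$. Partition it into $N$ paths, one from $(y,\gamma_{j-1},z_j)$ to $(\mu_j(y),\gamma_j,z_j)$ for each $y$. For a fixed point of $\mu_j$, use (a) in $\Gamma$ and keep $y$ constant. For an exchanged pair, use Lemma 2.

Join each path to the next layer, cyclically, by changing only the control part. Start from $(y_1,\gamma_0,z_1)$. One lap through the $r$ layers turns $y_i$ into $y_{i+1}$. Since the $\mu_j$ are bijections, $N$ laps use each path of each layer exactly once. We obtain a Hamiltonian path.

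*Its error.* In the first $r-4n$ layers, lap $i$ visits exactly the alternatives with main part $y_i$. Call $u$ *good* if it is incompatible with the last $4n$ of the $z_j$. For a good $u$, the main part of $\mathrm{opt}(u)$ is the first $y_i$ compatible with $u$.

At time $t$, each $z_j$ is compatible with the revealed values with probability at most $(1-t/2)^h$. So the probability that $u$ is not good when a given main attribute arrives is at most
$$\int_0^1\min(1,4ne^{-ht/2})\,dt\le\frac2h(1+\ln4n).$$

The first compatible $y_i$ is a sample from $p$ conditioned on the revealed main attributes. Let $\pi$ be the corresponding law of the attribute to be recommended. The sample is wrong with probability $1-\sum_x\pi(x)^2\le2(1-\max_x\pi(x))$.

The main attributes, in order of arrival, are distributed as the first $n-h-3$ attributes of a uniform order. So the terms $1-\max_x\pi(x)$ sum to at most $n\beta$ in expectation. Counting every other attribute as a mistake,
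$$E[\mathrm{err}(\varphi)]\le2\beta+\frac{h+3}n+\frac2h(1+\ln4n).\qquad\square$$

On the distribution of Proposition 2 with $\ell=n^{1/3}$, some cyclic CP-net is thus better than every acyclic one by a factor $\Omega(\ln n)$. This supports the conjecture of Gimenez and Mengin [2024]. However, part of the gap comes from using a preference relation at all.

**Proposition 4.** *For every even $n$, there is a distribution with $\beta=5/16$ on which every linear order, and hence every CP-net, has error at least $11/32=1.1\,\beta$.*

*Proof.* Take $n/2$ independent pairs of Boolean attributes. Each pair equals $00$, $01$ or $10$ with probabilities $1/4$, $3/8$ and $3/8$. The Bayes recommender proposes $0$ for the first revealed attribute of a pair, and the opposite of the first value for the second. So $\beta=\frac12(\frac38+\frac14)=\frac5{16}$.

Fix a time $t$, a pair, and the revealed instantiation $v$ outside the pair. If $\mathrm{opt}(v)$ gives value $1$ to an attribute of the pair, the error on that attribute exceeds the Bayes error by at least $(1-t)/4$. Otherwise, $\mathrm{opt}(v)$ remains optimal when one attribute of the pair is revealed to be $0$. It then proposes $0$ for the other, and each of the two attributes has excess error at least $t(\frac38-\frac14)$.

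Hence $e_\succ(t)\ge b(t)+\min(t,1-t)/8$, and the excess integrates to at least $1/32$. Finally, a CP-net makes the same proposals as any linear extension of $\succ_\varphi$. □

### 5.4 Short codes do not imply good recommendations

The usual conversion keeps the graph of a Bayesian network and prefers the most probable value in each table. Neither this method nor the minimization of $NMCL$ approaches the bound of Proposition 1, even with perfect knowledge of $p$.

**Proposition 5.** *For every $n\ge5$, there is a tree-shaped Bayesian network on which a chain net has error $O(\ln n/n)$, but the usual conversion and every acyclic minimizer of $NMCL$ have error at least $(n-2)/(6n)$.*

*Proof.* The network is a star. Its centre is a uniform bit. Each of the $n-1$ leaves copies the centre with an independent flip of probability $\eta=1/n$. A chain through all the attributes has expected code length at most $5/2$, so its error is at most $\Lambda(5/(2n))$ by Eq. (3).

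Call *cost* of an attribute the probability that it does not take its preferred value. The usual conversion has total cost $\frac12+(n-1)\eta$. Consider a topological order of a minimizer. The first attribute costs $\frac12$, and every leaf costs at least $\eta$. Given only one or two leaves, it is optimal to copy the first of them. This costs $\eta$ for the centre and $2\eta(1-\eta)$ for a leaf.

If the centre comes third, the total is at least $\frac12+2\eta(1-\eta)+(n-2)\eta$. If it comes later, the total is at least $\frac12+4\eta(1-\eta)+(n-4)\eta$. Both exceed $\frac12+(n-1)\eta$, because $\eta<1/4$.

So the centre is among the first two attributes, and each of the last $n-2$ costs exactly $\eta$. Since $p$ has full support, these attributes always prefer the value of the centre, as they do in the usual conversion. With probability $(1-t)^2$, neither of the first two attributes is in $S_t$. The proposal for each of the others is then a constant, which is wrong with probability $1/2$. Integrating over $t$ gives the result. □

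## 6 CP-net learning algorithm

The CP-nets of Propositions 1 and 3 have large tables. We now show that, under bounded treewidth, chain nets come within one more logarithm of Proposition 1, and that they can be learnt without any search or inference.

### 6.1 Structure learning with a spanning tree

**Algorithm 2: Learning a chain net from a sales history $D$**

> 1. Build a graph on the attributes and one extra vertex, the root. Join any two attributes with the same domain by an edge whose length is the frequency with which they differ in $D$. Join each attribute to the root by an edge whose length is the frequency with which it differs from its most frequent value.
> 2. Compute a minimum spanning tree.
> 3. For each child of the root, list its subtree in depth-first preorder, and make this list a path of the chain net. The first attribute of the path prefers its most frequent value.

For fixed $d$, the algorithm takes $O(n^2|D|)$ arithmetic operations.

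### 6.2 Guarantee under bounded treewidth

**Proposition 6.** *Let $p$ be given by a Bayesian network, possibly with hidden variables, whose domains have size at most $d$ and whose moral graph has treewidth at most $w$. Let $D$ consist of independent samples from $p$. For $\delta\in(0,1)$, put*
$$K=d^{\,1+d^{2w+2}},\qquad \epsilon=\frac2{|D|}\ln\frac{2n(n+d)}\delta .$$
*With probability at least $1-\delta$, the output $\varphi$ of Algorithm 2 satisfies*
$$NMCL(\varphi)\le72K\Lambda(\nu)+6\epsilon\qquad\text{and}\qquad\mathrm{err}(\varphi)\le72K\beta\ln^2(e/\beta)+6\Lambda(\epsilon).$$

The proof rests on the fact that few attributes can be far from each other.

**Lemma 3.** *Let $p$ and $K$ be as in Proposition 6. Let $A$ be a set of attributes, any two of which with the same domain differ with probability at least $\theta>0$. Then $|A|\le K+8Kn\nu/\theta$.*

*Proof.* Take a rooted tree decomposition of width at most $w$. By duplicating bags, we may assume that every node has at most two children, and that each attribute is assigned its own leaf, whose bag contains it.

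Repeatedly cut off a lowest subtree that contains more than $K$ leaves assigned to $A$. Each such *piece* contains at most $2K$ of these leaves, and at most $K$ remain at the end. If there are $r$ pieces, then $|A|\le K+2Kr$.

The pieces form a rooted forest, so at least $r/2$ of them have at most one child piece. Let $T$ be one of these, and let $\mathcal X_T$ be the set of attributes whose leaf is in $T$. At most two edges of the decomposition leave $T$. Their separators form a set $\Sigma$ of at most $2w+2$ variables. Given the values of $\Sigma$, the attributes of $\mathcal X_T$ are independent of the other attributes.

For $X\in\mathcal X_T$, let $f_X$ map each instantiation of $\Sigma$ to a most probable value of $X$. There are at most $K$ possible pairs $(\underline X,f_X)$, so two attributes of $A\cap\mathcal X_T$ have the same pair. They differ with probability at least $\theta$. So one of them, say $X$, differs from $f_X(\Sigma)$ with probability at least $\theta/2$. By conditional independence, any guess of $O[X]$ from the attributes outside $\mathcal X_T$ errs with at least this probability.

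Take an acyclic CP-net with $NMCL$ equal to $\nu$. Given the values outside $\mathcal X_T$, exactly one instantiation of $\mathcal X_T$ gives all its attributes their preferred values. This instantiation provides a guess of $O[X]$. So, with probability at least $\theta/2$, some attribute of $\mathcal X_T$ contributes to the code length of $O$. The sets $\mathcal X_T$ are disjoint, so $n\nu\ge r\theta/4$, and the lemma follows. □

*Proof of Proposition 6.* First consider the graph of Algorithm 2 with probabilities in place of frequencies. Grow a tree from the root. At each step, add the attribute whose shortest edge to the current tree is longest, using that edge. The lengths $r_1,\dots,r_n$ of the added edges are nonincreasing. Among the first $k$ attributes, any two with the same domain differ with probability at least $r_k$.

Also $r_k\le n\nu$. Indeed, for an acyclic CP-net that attains $\nu$, $O$ differs from $\mathrm{opt}(\emptyset)$ with probability at most $n\nu$, which bounds the length of every root edge. If $r_k>0$, Lemma 3 therefore gives
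$$k\le K+8Kn\nu/r_k\le9Kn\nu/r_k.$$
So this tree has length
$$\ell^*\le\sum_{k=1}^n\min(1,9Kn\nu/k)\le n\Lambda(9K\nu)\le9Kn\Lambda(\nu).$$

Next, consider an event of probability $x$ and frequency $\hat x$ in $D$. Markov's inequality, applied to $e^{|D|\hat x}$ and to $e^{-|D|\hat x}$, gives
$$Pr(\hat x>2x+\epsilon)\le e^{-|D|\epsilon},\qquad Pr(x>2\hat x+\epsilon)\le e^{-|D|\epsilon/2}.$$
There are at most $n(n+d)$ events of the form $O[X]\ne O[X']$ or $O[X]\neq a$. With probability at least $1-\delta$, all of them satisfy $\hat x\le2x+\epsilon$ and $x\le2\hat x+\epsilon$.

The tree computed by the algorithm then has empirical length at most $2\ell^*+n\epsilon$. Its true length, measured with the constants chosen from $D$, is at most $4\ell^*+3n\epsilon$. Probabilities of disagreement satisfy the triangle inequality, and a depth-first traversal uses each edge at most twice. So
$$n\cdot NMCL(\varphi)\le8\ell^*+6n\epsilon,$$
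which gives the first bound. The second follows from Eq. (3), the properties of $\Lambda$, and $\Lambda(\Lambda(\nu))\le\Lambda(\Lambda(\beta))\le\beta\ln^2(e/\beta)$. □

The algorithm needs neither the network nor $w$. For a given $\epsilon$, the number of sales it requires is logarithmic in the number of attributes.

## 7 Conclusion and perspectives

This paper determines, up to constant factors, how much accuracy is lost in the worst case by recommending with a CP-net. An optimal error $\beta$ becomes $\Theta(\beta\ln(e/\beta))$ with acyclic or local CP-nets, and at most $2\beta+o(1)$ with unrestricted ones. Read as a statement about all distributions, the conjecture of Gimenez and Mengin [2024] is therefore true up to a constant factor, and false without that factor. A Bayesian network can be converted into an acyclic CP-net with the optimal guarantee, but not by ranking the entries of its tables.

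These results concern orders of magnitude. The constants of Propositions 1 and 6 are too large to predict accuracy on current datasets, and we have not evaluated the algorithms experimentally. Two theoretical questions remain. Can explicit tables of polynomial size achieve a single logarithm under bounded treewidth? Can a class of non-local CP-nets with tractable optimization achieve a constant factor?

## References

Noga Alon, Fan R. K. Chung, and Ronald L. Graham. Routing permutations on graphs via matchings. *SIAM Journal on Discrete Mathematics*, 7(3):513–530, 1994.

Dana Angluin and Tyler Dohrn. The power of random counterexamples. In *Proceedings of ALT*, 2017.

Damien Bigot, Jérôme Mengin, and Bruno Zanuttini. Learning probabilistic CP-nets from observations of optimal items. In *STAIRS*, pages 81–90, 2014.

Craig Boutilier, Ronen I. Brafman, Carmel Domshlak, Holger H. Hoos, and David Poole. CP-nets: a tool for representing and reasoning with conditional ceteris paribus preference statements. *Journal of Artificial Intelligence Research*, 21:135–191, 2004.

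Mark Braverman, Roi Livni, Yishay Mansour, Shay Moran, and Kobbi Nissim. Learning from equivalence queries, revisited. In *Proceedings of COLT*, 2026. arXiv:2604.04535.

Guy Bresler and Mina Karzand. Learning a tree-structured Ising model in order to make predictions. *The Annals of Statistics*, 48(2), 2020.

Nicolò Cesa-Bianchi, Claudio Gentile, Fabio Vitale, and Giovanni Zappella. Random spanning trees and the prediction of weighted graphs. *Journal of Machine Learning Research*, 14, 2013.

C. K. Chow and C. N. Liu. Approximating discrete probability distributions with dependence trees. *IEEE Transactions on Information Theory*, 14(3):462–467, 1968.

Asaf Cohen, Neri Merhav, and Tsachy Weissman. Scanning and sequential decision making for multidimensional data, Part I: the noiseless case. *IEEE Transactions on Information Theory*, 53(9), 2007.

Thomas M. Cover and Peter E. Hart. Nearest neighbor pattern classification. *IEEE Transactions on Information Theory*, 13(1):21–27, 1967.

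Hélène Fargier, Pierre-François Gimenez, and Jérôme Mengin. Learning lexicographic preference trees from positive examples. In *Proceedings of AAAI*, pages 2959–2966, 2018.

Hélène Fargier, Pierre-François Gimenez, and Jérôme Mengin. Experimental evaluation of three value recommendation methods in interactive configuration. *Journal of Universal Computer Science*, 26(3):318–342, 2020.

Bernd Gärtner and Emo Welzl. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete & Computational Geometry*, 25:569–590, 2001.

Pierre-François Gimenez and Jérôme Mengin. Conditionally acyclic CO-networks for efficient preferential optimization. In *Proceedings of ECAI*, 2023.

Pierre-François Gimenez and Jérôme Mengin. Learning conditional preference networks: an approach based on the minimum description length principle. In *Proceedings of IJCAI*, pages 3395–3403, 2024.

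Grzegorz Głuch and Rüdiger Urbanke. Adversarial robustness: what fools you makes you stronger. arXiv:2102.05475, 2021.

David Haussler, Michael Kearns, and Robert E. Schapire. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. *Machine Learning*, 14:83–113, 1994.

Mark Herbster, Guy Lever, and Massimiliano Pontil. Online prediction on large diameter graphs. In *Proceedings of NIPS*, 2008.

Reza Khoshkangini, Maria Silvia Pini, Francesca Rossi, and Dinh Tran-Van. Constructing CP-nets from users past behaviors. In *CIKM Workshops*, 2018.

Nick Littlestone and Manfred K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108(2):212–261, 1994.

Yury Polyanskiy and Yihong Wu. *Information Theory: From Coding to Learning*. Cambridge University Press, 2025.

Tibor Szabó and Emo Welzl. Unique sink orientations of cubes. In *Proceedings of FOCS*, pages 547–555, 2001.

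David Witte and Joseph A. Gallian. A survey: Hamiltonian cycles in Cayley graphs. *Discrete Mathematics*, 51(3):293–304, 1984.
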